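# Distributionally Enhanced Marginal Sensitivity Model and Bounds for Treatment Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary treatment, the distributionally enhanced marginal sensitivity model (deMSM) has the same sharp bounds as a marginal sensitivity model (MSM) with implied parameters. We ask whether deMSM is ever more than such a re-parameterization, and show that it is when the treatment and the outcome are both times. With $K$ periods, the deMSM bounds of a lag-weighted effect shrink like $\kappa/\log K$, whereas the implied MSM, or either deMSM constraint alone, gives no shrinkage. We find the sharp constant $\kappa$ in closed form. In continuous time, the effect at the onset of treatment is point identified for all finite sensitivity parameters, and we obtain its minimax risk, including the leading constant.

## 1 Introduction

We study the effect of a treatment given at time $T$ on the time $Y$ of an event, for example the effect of a scheduled vaccination on the date of an adverse event. Let $Y^t$ be the potential event time under treatment at time $t$, and let $Y^0$ be that under no treatment. The value $T=0$ labels units that are never treated, and the observed outcome is $Y=Y^T$.

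An excess of events just after treatment is often read as evidence of causation, but an unmeasured confounder may influence both times. A sensitivity model limits this influence. MSM (Tan, 2006) restricts the association between the confounder and the treatment. Zhang, Xu and Tan (2025b) proposed deMSM, which also restricts the effect of the confounder on the outcome density. They proved that, with two treatment arms, its sharp bounds are those of an MSM with smaller, implied parameters.

In this paper, we ask what the second constraint contributes when there is one arm for each treatment time. We find that:

1. The implied MSM gives bounds whose width does not depend on the number of periods $K$.
2. deMSM gives bounds of width of order $1/\log K$, with an explicit best constant that is symmetric in the two constraints.
3. In continuous time, deMSM point identifies the onset effect, and one estimator attains the asymptotic minimax risk for all values of the sensitivity parameters.

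No smoothness or proportionality is assumed for the way in which the confounder acts over time. All proofs are in the Supplement.

## 2 Notations and related models

Population statements are conditional on measured covariates, which we suppress. There are $K\ge2$ periods. Here $T=t\in\{1,\dots,K\}$ means treatment at the end of period $t$, and $Y^t\in\{1,\dots,K,\infty\}$, where $\infty$ means no event. We assume that $P(T=t)$ and $p_y=P(Y=y\mid T=0)$ are positive for all $t$ and $y$. Throughout, treatment is not anticipated:
$$Y^t=Y^0\quad\text{whenever }\min(Y^t,Y^0)\le t. \tag{1}$$
For $1\le t,y\le K$, define the observed relative incidence, the confounding bias and the causal effect by
$$r(t,y)=\frac{P(Y=y\mid T=t)}{p_y},\qquad R(t,y)=\frac{P(Y^0=y\mid T=t)}{p_y}-1,$$
$$\theta(t,y)=\frac{P(Y^t=y\mid T=t)-P(Y^0=y\mid T=t)}{p_y}=r(t,y)-1-R(t,y). \tag{2}$$
By (1), $\theta(t,y)=0$ for $y\le t$. For nonnegative weights $v$ summing to one, the average effect is $\theta_v=\sum_{t<y}v(t,y)\theta(t,y)$. Its value under unconfoundedness is $\theta_v^{\rm ref}=\sum_{t<y}v(t,y)\{r(t,y)-1\}$.

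For two arms $0$ and $t$, deMSM postulates a latent $U$ given which the potential outcomes are independent of $T$, and requires
$$\lambda(t,U)=\frac{\mathrm dP(U\mid T=t)}{\mathrm dP(U\mid T=0)}\in[\Lambda_1,\Lambda_2], \tag{3}$$
$$\omega(y,U)=\frac{P(Y^0=y\mid U)}{p_y}\in[\Gamma_1,\Gamma_2]\quad\text{for all }y,\text{ including }\infty. \tag{4}$$
We take $0<\Lambda_1,\Gamma_1<1<\Lambda_2,\Gamma_2<\infty$. Constraint (3) alone is the version of MSM in Dorn and Guo (2023). Zhang, Xu and Tan (2025a) combine it with a constraint on outcome means. Write
$$A=(\Lambda_2-\Lambda_1)(\Gamma_2-\Gamma_1),\qquad \alpha=\frac{1-\Lambda_1}{\Lambda_2-\Lambda_1},\qquad \beta=\frac{1-\Gamma_1}{\Gamma_2-\Gamma_1}.$$
Two binary variables with means $\alpha,\beta$ and covariance $c$ have cell probabilities
$$\begin{aligned}x_{11}(c)&=\alpha\beta+c,& x_{10}(c)&=\alpha(1-\beta)-c,\\ x_{01}(c)&=(1-\alpha)\beta-c,& x_{00}(c)&=(1-\alpha)(1-\beta)+c.\end{aligned} \tag{5}$$
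Let $[c_1,c_2]$ be the range of $c$ on which all four are nonnegative. In this notation, Zhang, Xu and Tan (2025b) show that deMSM entails the *implied MSM*
$$P(Y^0=y\mid T=t)/p_y\in[\bar\Lambda_1,\bar\Lambda_2],\qquad \bar\Lambda_j=1+Ac_j, \tag{6}$$
and that $[\bar\Lambda_1,\bar\Lambda_2]$ is contained in both $[\Lambda_1,\Lambda_2]$ and $[\Gamma_1,\Gamma_2]$.

Timing has long been used against confounding. The self-controlled case series (Farrington, 1995) and the timing-of-events model (Abbring and van den Berg, 2003) let unobserved heterogeneity multiply event rates by a factor that is constant in time. Sequence symmetry analysis (Hallas, 1996) compares the two orders of treatment and event. For panel data, Armstrong, Weidner and Zeleneev (2022) bound the bias of a linear estimator by the operator norm of its weights, given a nuclear norm bound on confounding. Alexopoulos (2026) uses such bounds with absorbing treatments.

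The logarithmic rate below comes from the classical growth of triangular truncation (Kwapień and Pełczyński, 1970; Bennett, 1977). The closest result is that of Srinivasan and Yehudayoff (2023). They use Hilbert-matrix weights and a mixture over frequencies to find the complex discrepancy of the greater-than matrix, and we borrow both devices. For variables restricted to real intervals, as in (3) and (4), their argument loses a constant factor. To remove this loss we use a theorem of Stein and Weiss (1959) and a different extremal construction.

## 3 Proposed sensitivity model and bounds

### 3.1 deMSM for treatment timing

We impose deMSM on all arms with the same confounder. That is, $(Y^0,\dots,Y^K)\perp T\mid U$, constraint (4) holds, and (3) holds for every $t$. The variable $U$ is arbitrary and may be a whole trajectory.

A joint distribution $Q$ is *allowed* in a model if it satisfies (1) and the model constraints and reproduces the distribution of $(T,Y)$. Sharp bounds are the infimum and supremum over allowed $Q$.

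Two conditions on the observed data will be used to show that bounds are attained:
$$r(t,y)=1\ \text{ for all }y\le t, \tag{7}$$
$$q:=P(Y<\infty\mid T=0)\le\min(\beta,1-\beta). \tag{8}$$
Condition (7) says that no association is seen before treatment. Condition (8) says that the event is not too common; for $\Gamma_1^{-1}=\Gamma_2=2$ it reads $q\le1/3$. Neither is needed for the validity of our bounds.

We first record what the existing models give.

**Proposition 1 (No shrinkage).** *Assume (7) and (8). For every $K$ and $v$, the sharp bounds of $\theta_v$ under the implied MSM (6) are*
$$\theta_v^{\rm ref}-(\bar\Lambda_2-1)\quad\text{and}\quad\theta_v^{\rm ref}+(1-\bar\Lambda_1). \tag{9}$$
*The same bounds result from applying the two-arm deMSM separately to each pair $(0,t)$. Every value between them also remains possible if either (3) or (4) is deleted from the proposed model.*

### 3.2 Population sharp bounds

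For a lag $d\ge1$, with $0\log0=0$, let
$$w_d=\int_0^1\!\!\int_0^1\frac{\mathrm du\,\mathrm du'}{d+u-u'}=(d+1)\log(d+1)-2d\log d+(d-1)\log(d-1),$$
and set $w_0=0$ and $w_{-d}=-w_d$. These weights are nearly harmonic: $1\le dw_d\le2\log2$. Summing the second differences twice gives
$$\sum_{d=1}^{K-1}(K-d)w_d=K\log K. \tag{10}$$
Our target is the average effect $\theta_w$, which we compare with an observed after-minus-before contrast $D$:
$$\theta_w=\frac{\sum_{t<y}w_{y-t}\,\theta(t,y)}{K\log K},\qquad D=\frac{\sum_{t<y}w_{y-t}\{r(t,y)-r(y,t)\}}{K\log K}. \tag{11}$$
The bounds involve a rescaled Lobachevsky function,
$$L(x)=-\int_0^x\log|2\sin\pi u|\,\mathrm du=\frac1{2\pi}\sum_{j\ge1}\frac{\sin 2\pi jx}{j^2},$$
evaluated at the cell probabilities (5):
$$\kappa(c)=A\,S(c),\qquad S(c)=\sum_{i,j\in\{0,1\}}L\{x_{ij}(c)\}. \tag{12}$$
The function $\kappa$ is positive and strictly concave on $(c_1,c_2)$. Its maximum $\kappa^*$ is attained at the point $c^*$ where $\cos\pi(x_{11}+x_{00})=-\cos\pi\alpha\,\cos\pi\beta$.

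**Proposition 2 (Bounds).**

*(a) For any observed distribution, every $Q$ allowed in deMSM satisfies*
$$|\theta_w-D|\le\frac{\kappa(c_r)}{\log K}\le\frac{\kappa^*}{\log K},\qquad c_r=\frac1{AK}\sum_{t=1}^K\{r(t,t)-1\}. \tag{13}$$

*(b) Assume (7) and (8). Put $\varepsilon_0=\min_{i,j}x_{ij}(0)$ and $C_0=1+\log(1/\varepsilon_0)+2/\varepsilon_0$. For every $|s|\le\kappa(0)/(\log K+C_0)$, some allowed $Q$ has $R(t,y)=s$ for all $t<y$. Consequently, the sharp bounds $\theta_w^-$ and $\theta_w^+$ satisfy*
$$\frac{\kappa(0)}{\log K+C_0}\ \le\ \pm\big(\theta_w^\pm-\theta_w^{\rm ref}\big)\ \le\ \frac{\kappa(0)}{\log K}. \tag{14}$$

We make four remarks.

First, the width in (14) tends to zero however large the fixed sensitivity parameters are. By Proposition 1, this requires both constraints and a confounder shared by the arms. Informally, a confounder that fluctuates on a given time scale can make events follow treatment only at lags comparable to that scale. To imitate an effect at all lags it must divide its strength among about $\log K$ scales. The construction for part (b) does so with square waves of random frequency.

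Second, the constant is
$$\kappa(0)=A\big[L(\alpha\beta)+L\{\alpha(1-\beta)\}+L\{(1-\alpha)\beta\}+L\{(1-\alpha)(1-\beta)\}\big].$$
The implied parameters in (6) are formed from minima of the same four products. In particular, the symmetry between $(\Lambda_1,\Lambda_2)$ and $(\Gamma_1,\Gamma_2)$ found by Zhang, Xu and Tan (2025b) persists, although the reduction to MSM fails.

Hilbert's inequality alone would give (13) with the constant $\pi\{(1-\Lambda_1)(\Lambda_2-1)(1-\Gamma_1)(\Gamma_2-1)\}^{1/2}$. As $\Gamma_2\to\infty$, this grows like $\Gamma_2^{1/2}$, whereas $\kappa(0)\sim(\Lambda_2-\Lambda_1)(1-\Gamma_1)\log\Gamma_2$.

Third, part (b) shifts all effects by the same amount. Hence no other weights $v$ give narrower bounds to first order, and neither does assuming a constant effect. Some weights do much worse: with equal weights, the width does not tend to zero (Supplement Section I).

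Fourth, (14) determines the sharp bounds up to $O(1/\log^2K)$. We do not obtain their exact value at finite $K$, and we have not optimized $C_0$.

### 3.3 Considerations in application

Take $\Lambda_1^{-1}=\Lambda_2=\Gamma_1^{-1}=\Gamma_2=2$, the example of Zhang, Xu and Tan (2025b), and assume (7). MSM confines the bias $\theta_w^{\rm ref}-\theta_w$ to $[-0.5,1]$, and the implied MSM to $[-0.25,0.5]$. Here $\kappa(0)\approx1.12$, so the interval from (13) is shorter than both once $K\ge20$. For daily records over one year it is about $[-0.19,0.19]$. The bounds (9) remain valid, so the two intervals can always be intersected.

The contrast $D$ does not involve the sensitivity parameters, which affect only the half-width in (13). Associations before treatment enter through $D$ and $c_r$, so they need not be assumed away.

The model does require that $T$ be recorded even when the event comes first, and that the event not alter the treatment time given $U$. This is natural for scheduled treatments. It fails if an event causes treatment to be postponed or cancelled.

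## 4 Implications about point identification

Now let $T\in[0,1]$ and $Y^t\in(0,1]\cup\{\infty\}$, with $P(T=0)>0$. Suppose that $T$ and $Y\mid T=0$ have positive densities $\rho$ and $p$ on $(0,1]$. Definitions (1)–(4) are retained, with densities replacing probabilities and with $\lambda,\omega$ jointly measurable.

We assume that the causal effect $\theta$ is uniformly continuous on $\{0<t<y\le1\}$. Define the onset effect and its average by
$$\theta_0(t)=\lim_{y\downarrow t}\theta(t,y),\qquad\psi=\int_0^1\theta_0(t)\,\mathrm dt.$$
No continuity is imposed on $\lambda,\omega,R,\rho$ or $p$. For an interval $B\subseteq(0,1]$ divided into $K$ equal bins $B_1,\dots,B_K$, let $D_{B,K}$ be the contrast (11) computed from
$$r_B(i,j)=P(Y\in B_j\mid T\in B_i)\big/P(Y\in B_j\mid T=0).$$

For estimation, fix $0<\eta\le\min(\beta,1-\beta)$, $0<\gamma\le1$ and $C_1>0$. Let $\mathcal P$ consist of the distributions satisfying (1) and deMSM for which:

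- $P(T=0)$, $\rho$ and $p$ are all at least $\eta$;
- on $\{t<y\}$, $\theta$ is bounded by $C_1$ and is $\gamma$-Hölder with constant $C_1$.

Given $n$ independent observations of $(T,Y)$, divide $(0,1]$ into $J=\lceil\exp\sqrt{\log n}\rceil$ equal intervals $B$, and put $K=\lfloor n/J^2\rfloor$. Let $\hat\psi$ be $J^{-1}\sum_BD_{B,K}$ with sample frequencies in place of probabilities. Set $\hat\psi=0$ if a denominator vanishes.

**Proposition 3 (Identification and minimax risk).**

*(a) Under deMSM, $D_{B,K}\to\theta_0(t)$ as $K\to\infty$ and $B$ shrinks to $t$. In particular, $\theta_0$ and $\psi$ are point identified.*

*(b) As $n\to\infty$,*
$$\inf_{\tilde\psi}\,\sup_{P\in\mathcal P}E|\tilde\psi-\psi|=\frac{\kappa^*+o(1)}{\log n},$$
*where the infimum is over all estimators. The estimator $\hat\psi$ attains this risk.*

The estimator uses none of the constants that define $\mathcal P$. The sensitivity parameters are needed only to report uncertainty: the proof shows that $\hat\psi\pm(\kappa^*/\log K+1/\log^2n)$ covers $\psi$ with probability tending to one, uniformly over $\mathcal P$.

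Part (a) says that a confounder satisfying both constraints cannot create a jump in incidence at the time of treatment. It is a quantitative relative of the fact that kernels of nuclear operators have well-defined diagonal values (see Vershik, Zatitskiy and Petrov, 2014). With only one constraint, the construction for Proposition 1 carries over to continuous time and does create such a jump. Thus the outcome constraint, which only shrinks the MSM parameters when there are two arms, here turns partial identification into point identification. Part (b) shows that the resulting information accumulates slowly.

---

# Supplementary Material

Let $\mathcal C$ be the set of $K\times K$ matrices $M(t,y)=\operatorname{cov}(a_t,b_y)$, where $a_1,\dots,a_K,b_1,\dots,b_K$ are $\{0,1\}$-valued with $Ea_t=\alpha$ and $Eb_y=\beta$. This set contains $0$. Because the means are fixed, it is closed under mixtures. Hence
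$$z\mathcal C+z'\mathcal C\subseteq z''\mathcal C\quad\text{whenever }z,z'\ge0\text{ and }z''\ge z+z'. \tag{S1}$$

## I Additional bounds

**Constraints on the treated outcomes.** As in the complete deMSM of Zhang, Xu and Tan (2025b), one may also require $\mathrm dP(Y^t\mid U)/\mathrm dP(Y^t\mid T=t)\in[\Gamma_1,\Gamma_2]$ for every $t$. Proposition 2 is unchanged. Indeed, under (7), the distribution constructed in Lemma S1 has this ratio equal to $\omega(y,U)$ for $y\le t$. For $y>t$ the ratio is the average $\sum_{y'>t}p_{y'}\omega(y',U)/\sum_{y'>t}p_{y'}$.

**Equal weights.** Let $(a,b)$ have the distribution (5). Put $a_t=a$ for $t\le K/2$ and $b_y=b$ for $y>K/2$, and take all other coordinates independent. Then $M(t,y)=c\,1\{t\le K/2<y\}$, and this rectangle contains at least half of the cells with $t<y$. By Lemma S1, under (7) and (8), the sharp bounds of the equally weighted effect are at least $(\bar\Lambda_2-\bar\Lambda_1)/2$ apart.

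**Discrepancy.** Let $\Delta(t,y)=1$ for $y>t$ and $\Delta(t,y)=-1$ otherwise. The Boolean discrepancy of this greater-than matrix is
$$\operatorname{disc}_K=\min_\mu\ \max_{I,I'\subseteq\{1,\dots,K\}}\Big|\sum_{t\in I,\,y\in I'}\mu(t,y)\Delta(t,y)\Big|,$$
where $\mu$ ranges over probability distributions on the cells. Srinivasan and Yehudayoff (2023) show that the version with complex test vectors is asymptotic to $\pi/(2\log K)$, which determines $\operatorname{disc}_K$ up to a constant factor. Our lemmas give the constant.

**Proposition S1.** *With $G$ denoting Catalan's constant, $\operatorname{disc}_K\sim G/(\pi\log K)$.*

## II Proofs of main results

### II.1 Reduction to binary variables and proof of Proposition 1

**Lemma S1.** *(a) Under deMSM, $R\in A\mathcal C$. (b) Under (8), every matrix in $A\mathcal C$ that equals $r-1$ on $\{y\le t\}$ is the bias matrix of an allowed $Q$.*

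**Proof of (a).** By conditional independence, $1+R(t,y)=E\{\lambda(t,U)\omega(y,U)\mid T=0\}$. Both factors have conditional mean one, so $R(t,y)$ is their covariance. Draw $U$ from its distribution given $T=0$. Given $U$, draw independent Bernoulli variables $a_t$ and $b_y$ with success probabilities
$$\frac{\lambda(t,U)-\Lambda_1}{\Lambda_2-\Lambda_1}\quad\text{and}\quad\frac{\omega(y,U)-\Gamma_1}{\Gamma_2-\Gamma_1}.$$
Their means are $\alpha$ and $\beta$, and $\operatorname{cov}(a_t,b_y)=R(t,y)/A$.

**Construction of $Q$ for (b).** Write the matrix as $AM$, with $M$ realized by binary vectors $(a,b)$. Put
$$b_\infty=\Big(\beta-\sum_{y\le K}p_yb_y\Big)\Big/(1-q).$$
Then $Eb_\infty=\beta$, and $0\le b_\infty\le1$ by (8). Let $U=(a,b)$ and
$$\lambda(t,U)=\Lambda_1+(\Lambda_2-\Lambda_1)a_t,\qquad\omega(y,U)=\Gamma_1+(\Gamma_2-\Gamma_1)b_y.$$
These variables have mean one and lie in the required ranges. Moreover, $\sum_yp_y\omega(y,U)=1$ when $y=\infty$ is included.

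Draw $T$ from its observed distribution. Given $T=0$, let $U$ have the distribution of $(a,b)$. Given $T=t\ge1$, reweight that distribution by $\lambda(t,\cdot)$. Given $(T,U)$, draw $Y^0$ with probabilities $p_y\omega(y,U)$. Finally, set
$$Y^t=Y^0\ \text{ if }Y^0\le t,\qquad Y^t=\tilde Y_t\ \text{ otherwise}, \tag{S2}$$
where the $\tilde Y_t$ are jointly independent of $(T,U,Y^0)$ and $\tilde Y_t$ has the distribution $P(Y\in\cdot\mid T=t,Y>t)$.

Conditional independence, (1), (3) and (4) hold by construction. Also $Q(Y^0=y\mid T=0)=p_y$, and $Q(Y^0=y\mid T=t)=p_y\{1+AM(t,y)\}$ for $y\le K$. The latter matches the observed probability when $y\le t$, and (S2) then matches it when $y>t$. ∎

**Proof of Proposition 1.** The bounds (9) are valid by (2) and (6). For attainment, fix $c\in[c_1,c_2]$ and an arm $t$. Let $(a_t,b)$ have the distribution (5). Put $b_y=b$ for $t<y\le K$, and take $b_y$ independent of $(a_t,b)$ for $y\le t$.

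The preceding construction, applied to arms $0$ and $t$ only, gives a two-arm deMSM with $R(t,y)=Ac\,1\{y>t\}$. Let $\ell_t(y)$ be its ratio $Q(Y^0=y\mid T=t)/p_y$. This lies in $[\bar\Lambda_1,\bar\Lambda_2]$ for every $y$ by (6).

Now define one distribution for all arms by $Q(Y^0=y\mid T=t)=p_y\ell_t(y)$, with $\ell_0=1$, and by (S2). It is allowed in the implied MSM and has $\theta_v=\theta_v^{\rm ref}-Ac$. Conditional independence and (3) hold with $U=Y^0$. Conditional independence and (4) hold with $U=T$. Letting $c$ range over $[c_1,c_2]$ proves all the claims. ∎

### II.2 Proof of Proposition 2(a)

**Lemma S2.** *Every $M\in\mathcal C$ satisfies $\big|\sum_{t,y}w_{y-t}M(t,y)\big|\le K\,S(\operatorname{tr}M/K)$.*

By (1) and (2), $D-\theta_w=\sum_{t,y}w_{y-t}R(t,y)/(K\log K)$ and $R(t,t)=r(t,t)-1$. Thus Proposition 2(a) follows from Lemmas S1(a) and S2. We prove Lemma S2 in two steps.

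**An inequality on the circle.** Let $\mathcal E,\mathcal F$ be finite unions of arcs in $\mathbb R/\mathbb Z$, and put
$$H_{\mathcal E}(x)=\mathrm{p.v.}\int_{\mathcal E}\pi\cot\pi(x-u)\,\mathrm du.$$
Let $x_{ij}$ be the measure of $\{1_{\mathcal E}=i,\,1_{\mathcal F}=j\}$. We claim that
$$\Big|\int_{\mathcal F}H_{\mathcal E}\Big|\le\sum_{i,j}L(x_{ij}). \tag{S3}$$
Note that $L$ is odd and 1-periodic. Write $l=|\mathcal E|$. Both sides vanish if $l\in\{0,1\}$, so assume $0<l<1$.

The distributions of $H_{\mathcal E}$ on $\mathcal E$ and on $\mathcal E^c$ depend only on $l$. This is a form of the Stein–Weiss theorem, and we recall its proof. The function
$$\Psi(z)=\pi\int_{\mathcal E}\frac{e^{2\pi\mathrm iu}+z}{e^{2\pi\mathrm iu}-z}\,\mathrm du$$
is analytic in the unit disc. It has real part in $[0,\pi]$, value $\pi l$ at $0$, and boundary values $\pi1_{\mathcal E}+\mathrm iH_{\mathcal E}$. For real $s$, let $\chi_1(s)$ and $\chi_0(s)$ be the integrals of $e^{\mathrm isH_{\mathcal E}}$ over $\mathcal E$ and $\mathcal E^c$. Apply the mean value property to the bounded analytic functions $e^{s\Psi}$ and $e^{-s\Psi}$, and conjugate the second identity. This gives
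$$e^{\pm\pi s}\chi_1(s)+\chi_0(s)=e^{\pm\pi sl}.$$
For $s\ne0$ these two equations determine $\chi_1$ and $\chi_0$, and hence both distributions.

The supremum of $\int_{\mathcal F}H_{\mathcal E}$ over measurable $\mathcal F$ with given $x_{11}$ and $x_{01}$ depends only on these distributions. We may therefore take $\mathcal E=[-l,0)$, for which
$$H_{\mathcal E}(x)=\log\left|\frac{\sin\pi(x+l)}{\sin\pi x}\right|=L'(x)-L'(x+l).$$
This function increases on $(-l,0)$ and decreases on $(0,1-l)$. The supremum is thus attained by $\mathcal F=[-x_{11},x_{01})$, and equals
$$L(x_{01})+L(x_{11})-L(1-x_{00})+L(x_{10})=\sum_{i,j}L(x_{ij}).$$
Reflecting both sets reverses the sign of the integral, which completes the proof of (S3).

**Transfer to $K$ periods.** Let $(a,b)$ realize $M$, and take $N$ independent copies $(a^{(k)},b^{(k)})$. Divide the circle into $NK$ equal arcs $I_{k,t}$, in lexicographic order. Let $\mathcal E$ be the union of the arcs with $a_t^{(k)}=1$, and $\mathcal F$ the union of those with $b_t^{(k)}=1$. Then
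$$\int_{\mathcal F}H_{\mathcal E}=\sum_{k,t,k',y}a_t^{(k)}b_y^{(k')}\int_{I_{k',y}}H_{I_{k,t}}.$$
The coefficients sum to zero, so the product of the means contributes nothing to the expectation. Different copies have zero covariance. Therefore
$$E\int_{\mathcal F}H_{\mathcal E}=N\sum_{t,y}M(t,y)\int_{I_{1,y}}H_{I_{1,t}}\ \longrightarrow\ \frac1K\sum_{t,y}w_{y-t}M(t,y)$$
as $N\to\infty$. Here the diagonal coefficients vanish by symmetry, and the others converge because $\pi\cot\pi x=1/x+O(x)$.

By the law of large numbers, the four measures in (S3) converge to $x_{ij}(\operatorname{tr}M/K)$. Since $L$ is bounded and continuous, taking expectations and limits in (S3) proves the lemma. ∎

**Properties of $\kappa$.** By (S3), $S\ge0$ on $[c_1,c_2]$. In the interior,
$$S'=\log\frac{\sin\pi x_{10}\,\sin\pi x_{01}}{\sin\pi x_{11}\,\sin\pi x_{00}},\qquad S''=-\frac{\pi\sin\pi\alpha}{\sin\pi x_{11}\,\sin\pi x_{10}}-\frac{\pi\sin\pi\alpha}{\sin\pi x_{01}\,\sin\pi x_{00}}<0.$$
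So $S$ is strictly concave and positive there. As $S'$ decreases from $+\infty$ to $-\infty$, the maximizer is interior. The product-to-sum formula turns $S'=0$ into the equation stated after (12).

### II.3 Proof of Proposition 2(b)

For $c\in(c_1,c_2)$, put
$$\varepsilon_c=\min_{i,j}x_{ij}(c),\qquad Z_c=\log K+1+\log(1/\varepsilon_c)+2/\varepsilon_0.$$

**Lemma S3.** *(a) Both matrices $\pm S(0)\,1\{y>t\}/Z_0$ belong to $\mathcal C$. (b) For each $c\in(c_1,c_2)$, there are $M_+,M_-\in\mathcal C$ with $M_+-M_-=2S(c)\,1\{y>t\}/Z_c$.*

Part (a), the convexity of $\mathcal C$ and Lemma S1(b) give the first claim of Proposition 2(b). Under (7) we have $D=\theta_w^{\rm ref}$ and $c_r=0$, so (14) follows with (13). Part (b) of the lemma is used for Proposition 3.

**Square waves.** Write $x_{ij}=x_{ij}(c)$, and take the arcs $\mathcal E=[-\alpha,0)$ and $\mathcal F=[-x_{11},x_{01})$. Let $\Phi$ be uniform on the circle. For a real frequency $\xi$, the variables $a_t=1_{\mathcal E}(\Phi+\xi t)$ and $b_y=1_{\mathcal F}(\Phi+\xi y)$ have means $\alpha$ and $\beta$. Their covariance is $g\{\xi(y-t)\}$, where
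$$g(x)=|\mathcal E\cap(\mathcal F-x)|-\alpha\beta.$$
The function $g$ is 1-periodic with mean zero, and $g(0)=c$. On the circle,
$$g'=1_{(-x_{11},\,x_{10})}-1_{(x_{01},\,1-x_{00})}\quad\text{a.e.} \tag{S4}$$
In particular, $g$ is 1-Lipschitz, and $g(x)=c+x$ for $|x|\le\varepsilon_c$.

**A scale-invariant mixture.** For $0<\xi\le1$, define
$$h(\xi)=\sum_{j\ge0}\Big(\frac1{\xi+j}-\frac1{1+j}\Big).$$
Then $0\le h(\xi)\le1/\xi$ and $h(\xi)-h(1-\xi)=\pi\cot\pi\xi$. Let $f$ be Lipschitz and 1-periodic, with mean zero and $f(0)=0$. Termwise integration gives
$$\mathcal I(f):=\int_0^1f(\xi)h(\xi)\,\mathrm d\xi=\lim_{j\to\infty}\int_0^j\frac{f(\xi)}{\xi}\,\mathrm d\xi.$$
A change of variable shows that $\mathcal I(f)$ is unchanged when $f(\xi)$ is replaced by $f(k\xi)$, for any positive integer $k$.

The density $h$ has infinite mass near zero, which we remove as follows. Put $\xi_0=\varepsilon_c/K$. Let $m$ have density $h$ on $(\xi_0,1]$ and an atom at $\xi_0$ of mass $\xi_0^{-1}\int_0^{\xi_0}\xi h(\xi)\,\mathrm d\xi\le1$. The total mass of $m$ is at most $1+\log(K/\varepsilon_c)$. If $f$ is also linear on $[0,\varepsilon_c]$ and $k\le K$, the atom exactly reproduces the integral of $f(k\xi)h(\xi)$ over $(0,\xi_0]$. Hence
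$$\int f(k\xi)\,m(\mathrm d\xi)=\mathcal I(f),\qquad k=1,\dots,K. \tag{S5}$$

Put $\bar g(k)=\int g(k\xi)\,m(\mathrm d\xi)$, and apply (S5) to the odd function $f(x)=g(x)-g(-x)$. For $k=1,\dots,K$,
$$\bar g(k)-\bar g(-k)=\mathcal I(f)=\int_0^1\{g(\xi)-c\}\,\pi\cot\pi\xi\,\mathrm d\xi=\int_0^1g'L'=S(c). \tag{S6}$$
The second equality uses the reflection formula for $h$. The third is integration by parts with $L''=-\pi\cot\pi\xi$, and the last uses (S4). Since $|f(\xi)|\le2\xi$, we also have $S(c)\le2$.

**Completion of the construction.** Let $|\zeta|\le1$. The constant matrix $\zeta\varepsilon_0$ belongs to $\mathcal C$, by using one pair from (5) for all periods. The matrix $-\zeta\varepsilon_0\,1\{y=t\}$ belongs to $\mathcal C$, by using independent pairs. Mixing the square waves of frequency $\xi$, or of frequency $-\xi$, over $m$ and applying (S1) gives
$$Z_c^{-1}\big[\bar g\{\pm(y-t)\}+\zeta\,1\{y\ne t\}\big]\in\mathcal C. \tag{S7}$$
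For part (b), take $\zeta=\pm S(c)/2$ with matching signs, and use (S6).

For part (a), let $c=0$, so that $\bar g(0)=0$. Now (S5) applies separately to $g(x)$ and $g(-x)$. Thus $\bar g(k)=g_+$ and $\bar g(-k)=g_-$ for $k=1,\dots,K$, where the constants satisfy $|g_\pm|\le1$ and $g_+-g_-=S(0)$. In (S7), take the plus sign with $\zeta=-g_-$, and the minus sign with $\zeta=-g_+$. ∎

### II.4 Proof of Proposition 3

**Proof of (a).** The ratio $r_B(i,j)$ is the average of $r=1+R+\theta$ over $B_i\times B_j$ with product weight $\rho(t)p(y)$. Given $T=0$, the corresponding average of $R$ is the covariance of the bin averages of $\lambda$ and $\omega$. These averages have the same ranges and means as $\lambda$ and $\omega$. By the proof of Lemma S1(a), the binned bias matrix lies in $A\mathcal C$.

The binned effect is zero for $j<i$, and the diagonal cells have weight $w_0=0$. Lemma S2 therefore gives
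$$|D_{B,K}-\bar\theta_B|\le\kappa^*/\log K, \tag{S8}$$
where $\bar\theta_B$ is a weighted average of $\theta$ over $\{(t,y)\in B^2:t<y\}$. By uniform continuity, $\bar\theta_B\to\theta_0(t)$ as $B$ shrinks to $t$.

**Upper bound in (b).** Below, $C$ denotes constants depending only on those that define $\mathcal P$, and $n$ is large. There are $N=JK\le n/J$ bins in total. Index them consecutively, and write $\rho_i=P(T\in B_i)$ and $p_j=P(Y\in B_j\mid T=0)$. Both are at least $\eta/N$. Define
$$V=\frac{w_{j-i}}{N\rho_ip_j\log K}$$
if $T\in B_i$ and $Y\in B_j$ lie in the same interval $B$, and $V=0$ otherwise. Then $EV=J^{-1}\sum_BD_{B,K}$. By (S8) and the Hölder condition,
$$|EV-\psi|\le\kappa^*/\log K+CJ^{-\gamma}. \tag{S9}$$
Since $r\le\bar\Lambda_2+C_1$ and $\sum_dw_d^2<\infty$, we have $E|V|\le C$ and $EV^2\le CN$. The sample mean $\bar V$ thus satisfies $E|\bar V-EV|\le CJ^{-1/2}$.

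The estimator $\hat\psi$ is $\bar V$ with $\rho_i$ and $p_j$ estimated. Consider the $2N+1$ events $\{T=0\}$, $\{T\in B_i\}$ and $\{T=0,Y\in B_j\}$, each of probability at least $\eta^2/N$. Let $\Omega$ be the event that all their sample frequencies have relative error at most $J^{-1/4}$. By the Chernoff bound,
$$P(\Omega^c)\le6n\exp(-\eta^2J^{1/2}/3),$$
which decays faster than any power of $n$.

On $\Omega$, $|\hat\psi-\bar V|$ is at most $CJ^{-1/4}$ times the sample mean of $|V|$. Also $|\hat\psi|\le n$ always, because each estimated ratio lies in $[0,n]$ when it is defined. Hence
$$E|\hat\psi-EV|\le CJ^{-1/4}. \tag{S10}$$
Now $\log K\sim\log n$, and every negative power of $J$ is $o(1/\log^2n)$. So (S9) and (S10) give the upper bound. With Markov's inequality, they also give the coverage statement in Section 4.

**Lower bound in (b).** We use Le Cam's two-point method. Take $M_\pm$ from Lemma S3(b) with $K=n$ and $c=c^*$, and write $Z=Z_{c^*}=\log n+O(1)$. Let $P(T=0)=1/2$, $\rho\equiv1/2$ and $p\equiv q=\min(\beta,1-\beta)$.

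Construct $U$ and $Y^0$ from $M_\pm$ as in Lemma S1(b), with $\lambda$ and $\omega$ constant on each of the $n$ equal bins. Prescribe the observed ratios
$$r_\pm(t,y)=1+AM_\pm(\lceil nt\rceil,\lceil ny\rceil)\mp\frac{\kappa^*}{Z}\,1\{y>t\}.$$
We have $\bar\Lambda_1>0$ and $q\bar\Lambda_2\le\beta\Gamma_2<1$. So for large $n$, $qr_\pm(t,\cdot)$ is a sub-probability density, and we place the remaining mass at $\infty$. Construction (S2) realizes these observed distributions. The resulting $P_\pm$ belong to $\mathcal P$ for large $n$, and have constant effects $\psi_\pm=\mp\kappa^*/Z$.

By Lemma S3(b), $r_+=r_-$ unless $t<y$ lie in the same bin. That set has area $1/(2n)$, and on it $|r_+-r_-|=2\kappa^*/Z$. The total variation distance is therefore at most $\kappa^*/(nZ)$ for one observation, and at most $\kappa^*/Z$ for the sample. Integrating the triangle inequality against the minimum of the two sample distributions gives, for any estimator,
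$$\max_\pm E_\pm|\tilde\psi-\psi_\pm|\ge\frac{\kappa^*}Z\Big(1-\frac{\kappa^*}Z\Big)=\frac{\kappa^*+o(1)}{\log n}.\qquad∎$$

### II.5 Proof of Proposition S1

Take $\alpha=\beta=1/2$. Then $c^*=0$ and $S(0)=4L(1/4)=2G/\pi$.

**Upper bound.** For sign vectors $\sigma,\sigma'$, the matrix $\sigma_t\sigma'_y/4$ belongs to $\mathcal C$. To see this, take $a=(1+\epsilon\sigma)/2$ and $b=(1+\epsilon\sigma')/2$ with one uniform random sign $\epsilon$. By Lemma S2,
$$\Big|\sum_{t,y}w_{y-t}\sigma_t\sigma_y'\Big|\le8GK/\pi.$$
Let $k=\lceil K/\log K\rceil$. Cut $\{1,\dots,K\}$ after every index in a uniformly random residue class modulo $k$. Applying the last inequality within each piece and averaging shows that it also holds for the weights $\tilde w_d=w_d\max(1-|d|/k,0)$.

The entries $\tilde w_{y-t}$ sum to zero. Their absolute row sums total at most $2\sum_{d\ge1}d\tilde w_d=O(k)$, and likewise for columns. The indicator of a rectangle has the form $(1+\sigma_t)(1+\sigma'_y)/4$. Hence the sum of $\tilde w_{y-t}$ over any rectangle is at most $2GK/\pi+O(k)$ in absolute value.

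By (10), $\sum_{t,y}|\tilde w_{y-t}|\ge2(K-k)\log k$. Taking $\mu$ proportional to $|\tilde w_{y-t}|$ gives $\operatorname{disc}_K\le\{G+o(1)\}/(\pi\log K)$.

**Lower bound.** We have $(G/\pi)\Delta=S(0)\,1\{y>t\}-S(0)/2$. By Lemma S3(a) and (S1), $s\Delta\in\mathcal C$ for some $s=G/[\pi\{\log K+O(1)\}]$. Let $(a,b)$ realize this matrix. For any $\mu$,
$$s=\frac14\,E\sum_{t,y}\mu(t,y)\Delta(t,y)(2a_t-1)(2b_y-1).$$
For each value of $(a,b)$, the sum is a signed combination of four rectangle sums. Some rectangle sum therefore has absolute value at least $s$, so $\operatorname{disc}_K\ge s$. ∎
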